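# A spectral gap certifies only transient generalization in Hebbian nets with worst-case archetypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hebbian networks trained on unlabelled noisy copies of hidden archetypes, and ask what the spectrum guarantees when the archetypes are not assumed independent. We work with parallel zero-temperature dynamics, at small load $\alpha$ and with many examples per archetype. Prescribe any spectrum, bounded away from zero and infinity, for the overlap matrix of the archetypes. Along a sequence of sizes, we construct binary archetypes that match every eigenvalue within $2\alpha$ and on which the network ends almost orthogonal to its target, for every value of the regularizer. The Hebbian matrix nevertheless has two well separated bulks, the upper one carrying the archetypes. Conversely, an overlap matrix within $\gamma$ of the identity guarantees retrieval for order $1/\gamma$ steps, unless $\gamma$ is exponentially small in $1/\alpha$. For integer $1/\alpha$ and $\gamma\le\alpha^4$, this lifetime is optimal up to a power. One additional, non-spectral condition gives retrieval at all times.

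## Introduction

The Hopfield network [1] retrieves a stored pattern by iterating a threshold rule. For independent random patterns at small load, energy barriers and extensive basins of attraction were established by Newman [2] and by Komlós and Paturi [3]. Less can be said about general patterns. Orthogonal patterns are fixed points, but their guaranteed radius of attraction is only of the order of the inverse load [4], and they may come with exponentially many spurious states [5].

In the unsupervised version of the model, the network sees noisy examples and must reconstruct the archetypes behind them. Agliari, Duarte Mourão, Fachechi and Vivo [6] computed the limiting spectrum of its Hebbian matrix for independent archetypes and located the point where it splits into two bulks. Their simulations indicate that the split becomes sufficient for generalization once the "dreaming" regularizer of [7] is tuned. Their explanation is that repeated updates favour the upper bulk, which contains the archetypes, and they propose extending such spectral diagnostics to benchmark data. Related spectral predictions for a single update were obtained in [8] under a Gaussian approximation. Stojnic [9] later estimated the capacity of the unregularized network, again for independent archetypes, and found the spectral threshold accurate mainly for examples of low quality.

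Here we determine how far the spectral explanation holds without independence, at small load and for large samples. For nearly orthogonal archetypes it is correct over a long initial stretch of the dynamics. For the final state it can fail completely: every well-conditioned spectrum is reproduced, up to twice the load, by archetypes that the network loses for every value of the regularizer. The queries are not adversarial. They may be fresh examples, stored examples, or the archetypes themselves.

The closest precedents we know concern majority dynamics on graphs. There, a few vertices can take over the whole system [10], and the information in a random initial state can be lost [11]. We borrow the idea of a small coalition that spreads. Our couplings, however, cannot be chosen freely. They must be generated by Hebb's rule from the very patterns that they erase, and they must have the prescribed spectrum.

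## The network and the retrieval task

The archetypes $\xi^1,\dots,\xi^K$ are the columns of $\Xi\in\{\pm1\}^{N\times K}$, with $K/N\to\alpha>0$. We set
$$\Gamma=\Xi^T\Xi/N,\qquad J=\Xi\Xi^T/N .$$
The overlap matrix $\Gamma$ has the same non-zero eigenvalues as $J$. The examples are $\tilde\xi^\mu_{a,i}=\xi^\mu_i\chi^\mu_{a,i}$, $a=1,\dots,M$, where the $\chi$'s are independent signs of mean $r\in(0,1)$, independent of $\Xi$. The couplings of [6] are
$$\tilde J^D(t)=\operatorname{od}f_t(\tilde J),\qquad \tilde J=\frac1{NM}\sum_{\mu,a}\tilde\xi^\mu_a(\tilde\xi^\mu_a)^T,\qquad f_t(x)=\frac{(1+t)x}{1+tx},$$
where $t\ge0$ is the regularizer and $\operatorname{od}$ sets the diagonal to zero. The neurons evolve by
$$\sigma^{(n+1)}=\operatorname{sgn}\big(\tilde J^D(t)\,\sigma^{(n)}\big),$$
with ties broken arbitrarily.

A *query of quality* $q\in(0,1]$ is $\sigma^{(0)}_i=\xi^\mu_i\phi_i$, where the $\phi_i$ are independent signs of mean $q$. They are independent of $\Xi$ but may depend on $\chi$. This covers fresh examples, stored examples with or without further noise, and the archetype itself. Performance is measured by the overlap $m_n=\xi^\mu\cdot\sigma^{(n)}/N$.

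We fix $r$, $q$ and a number $R\ge2$. The positive constants $c,C,c_0,\alpha_0$, and those implicit in $O(\cdot)$, depend only on these three numbers. "With high probability" (w.h.p.) and $o(1)$ refer to $N\to\infty$ with all other parameters fixed, uniformly in the choice of the target $\mu$. Unlabelled norms are Euclidean or operator norms.

## Spectral guarantees and their limit

We first state the counterexample. All proofs are in the Supplementary Material (SM).

**Main result.** *Let $\alpha\le\alpha_0$, $e^{-c_0/\alpha}\le\gamma\le\alpha^4$ and $M\ge\gamma^{-140}$. Let $K\to\infty$ through powers of two, and prescribe for each $K$ numbers $\lambda_1\ge\dots\ge\lambda_K$ in $[1/R,R]$ with mean one. There is a law of $\Xi$ such that, for each $\mu$, w.h.p.:*

*(i) the ordered eigenvalues of $\Gamma$ satisfy $|\lambda_j(\Gamma)-\lambda_j|\le2\alpha$ for every $j$, and the bound improves to $3\gamma\lambda_j$ if all the numbers $\lambda_jN/K$ are integers;*

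*(ii) $|m_n|\le\gamma$ simultaneously for all $t\ge0$ and all $n\ge\gamma^{-51}$.*

*For $q=1$, any $0<\gamma\le\alpha^4$ is allowed.*

The condition on the mean is forced by $\operatorname{Tr}\Gamma=K$. These datasets lie deep in the two-bulk phase. Indeed, Lemma 1 gives
$$\big\|\tilde J-r^2J-(1-r^2)(K/N)I\big\|\le C/\sqrt M .\tag{1}$$
Thus a gap of order one separates exactly $K$ eigenvalues from a noise bulk of width $O(M^{-1/2})$. Every archetype makes an angle $O(M^{-1/2})$ with the upper eigenspace.

In the opposite direction, we have the following guarantee.

**Theorem 1.** *Let $\alpha\le\alpha_0$, let the archetypes be arbitrary subject to $\|\Gamma-I\|\le\gamma$, and put*
$$\delta=\gamma+e^{-c_0/\alpha}+\frac1{\alpha\sqrt M}.$$
*For each $\mu$, w.h.p., the following hold for all $t\ge0$ and $n\ge1$.*

*(a) $m_n\ge1-Cn\delta$.*

*(b) If moreover $\|J\psi\|\le\|\psi\|/4$ for every $\psi$ with at most $C\delta^2N$ non-zero entries, then $m_n\ge1-C\delta^2$.*

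*For independent uniform archetypes and $M\ge\alpha^{-3}$, part (b) applies and gives $m_n\ge1-C\alpha$.*

Part (b) adapts the contraction idea of [3]. We include it because it identifies information that the spectrum lacks.

## Application to independent and nearly orthogonal archetypes

*Independent archetypes.* Prescribe the overlap eigenvalues of a sample of independent archetypes, and take $\gamma=\alpha^4$. These eigenvalues fill an interval of length $4\sqrt\alpha$, so the error $2\alpha$ is small on the scale of the bulk. By (1), the Hebbian matrices of the two datasets agree eigenvalue by eigenvalue within $3\alpha$. With the same $\alpha,r,M,q$ and any $t$, the final overlap is at least $1-C\alpha$ for one dataset and at most $\alpha^4$ for the other.

More generally, in the regime of the main result, no condition on the overlap eigenvalues that tolerates displacements of $2\alpha$ is sufficient for generalization.

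*The certified lifetime.* Let $1/\alpha=N/K$ be an integer, $e^{-c_0/\alpha}\le\gamma\le\alpha^4$ and $M\ge\gamma^{-140}$. Call *lifetime* the first $n\ge1$ with $m_n<1/2$. Among archetypes with $\|\Gamma-I\|\le3\gamma$, Theorem 1(a) and the main result with $\lambda_j\equiv1$ give
$$c\,\gamma^{-1}\ \le\ \text{worst-case lifetime}\ \le\ \lceil\gamma^{-51}\rceil,$$
however $t$ is tuned. The worst-case lifetime is therefore polynomial in $1/\gamma$ and bounded in $N$.

*The classical Hopfield model.* The proof also covers the noiseless couplings $\operatorname{od}J$, as the case $\tau=0$ of the SM. Take $q=1$ and a large integer $N/K$. Exactly orthogonal patterns are fixed points. Yet there are patterns with $\|\Gamma-I\|$ as small as desired for which the dynamics, started at a typical stored pattern, ends almost orthogonal to it.

## Designing the archetypes

We start from a Hadamard matrix and copy each row onto a *block* of $b$ neurons. Each block contributes an eigenvalue close to $\alpha b$, so the block sizes set the spectrum. All block-constant states have the same energy, but barriers separate them.

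We then remove the barriers along one path. Blocks are collected into $L$ large *cells*. The neurons in position $y-x$ of the blocks of cell $x$ form the *group* $(x,y)$, and groups with equal $y$ form a *layer*. We rotate only $L$ eigenvectors, replacing cell indicators by layer indicators.

Suppose that some groups have been set to $+1$. Consider a neuron whose archetype value is $-1$. If $p$ other groups of its cell and $p'$ other groups of its layer have been set, its field is
$$\frac{p+p'-(b-1)}b .$$
When groups are ordered by $x+y$, each group away from the boundary has exactly $b-1$ predecessors in its cell and layer together. A front can thus cross all the cells at zero energy cost. A perturbation of norm $O(\gamma)$ pushes it forward. The regularizer weakens this push but does not reverse it.

It remains to start the front. Every archetype is almost orthogonal to the modes just described, so we use the nonlinearity of the update. Small *gadgets* are arranged so that the first update makes a few errors, all of the same sign. Their total magnetization is coupled to the first layers, which it sets to $+1$.

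Finally, randomized rounding realizes all these modifications by changing a vanishing fraction of the bits of each archetype.

## Conclusions and outlook

At small load, a spectrum close to the ideal one guarantees that the network finds the archetype and keeps it for a long time. No gap, on its own, guarantees that the archetype survives until convergence. A proof of the sufficiency suggested in [6] must therefore use further properties of the archetypes, such as the condition on sparse vectors in Theorem 1(b). When only near-orthogonality is known, stopping the dynamics early is safe.

Our result does not decide sufficiency for independent archetypes, and it matches their spectrum within $2\alpha$ rather than exactly. The exponents are not optimized, and the sizes involved are far beyond simulation. Exact matching, sequential updates and filters other than $f_t$ remain open.

---

# Supplementary Material

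## Reduction to the noiseless Hebbian matrix

Besides the Hoeffding and Chernoff bounds, we use four standard facts.

- **(F1)** An $n\times n'$ matrix with independent centred entries of sub-Gaussian norm at most $\kappa$ has norm at most $C\kappa(\sqrt n+\sqrt{n'}+x)$, with probability at least $1-2e^{-x^2}$ [12, Thm. 4.4.5].
- **(F2)** The sample covariance of $n'\ge n$ independent centred isotropic vectors in $\mathbb R^n$, of sub-Gaussian norm at most $\kappa$, is within $C\kappa^2\sqrt{n/n'}$ of $I$, with probability at least $1-2e^{-n}$ [12, Thm. 4.6.1].
- **(F3)** Let a matrix of size at most $N\times N$ have independent centred entries whose second and fourth moments are at most $\epsilon\le1$. Its expected norm is at most $C\epsilon^{1/4}\sqrt N$ [13].
- **(F4)** A convex 1-Lipschitz function of independent variables in $[-2,2]$ has variance at most $C$ [14, Thm. 3.17].

We also use the Lyapunov function of parallel dynamics [15]. For symmetric couplings $W$,
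$$\|W\sigma^{(n+1)}\|_1\ge\sigma^{(n)}\cdot W\sigma^{(n+1)}=\|W\sigma^{(n)}\|_1 .\tag{2}$$
Throughout, $\alpha_0$ is taken small enough for the stated inequalities to hold.

**Lemma 1.** *Suppose that $\|J\|\le2R$, that $M\ge C\alpha^{-2}$, and that $J'$ is positive semidefinite with $\|J-J'\|=o(1)$. W.h.p., (1) holds, and for every $t\ge0$ there are $\tau\in[0,C/\alpha]$ and a positive multiple $W$ of $\tilde J^D(t)$ with*
$$\|W-\operatorname{od}f_\tau(J')\|\le C/(\alpha\sqrt M).$$

*Proof.* Write $\tilde\xi^\mu_a=r\xi^\mu+\eta^\mu_a$, and let $Y$ have columns $\sum_a\eta^\mu_a$. Then
$$\tilde J=r^2J+\frac r{NM}(\Xi Y^T+Y\Xi^T)+\frac1{NM}\sum_{\mu,a}\eta^\mu_a(\eta^\mu_a)^T .$$
Condition on $\Xi$. By (F1), $\|Y\|\le C\sqrt{NM}$. By (F2), the last term is within $C/\sqrt M$ of $sI$, where $s=(1-r^2)K/N$. This proves (1).

Put $A=(\tilde J-sI)/r^2$ and $\tau=tr^2/(1+ts)\le r^2/s$. The identity
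$$f_t(r^2x+s)-f_t(s)=\frac{(1+t)r^2}{(1+ts)^2}\,\frac x{1+\tau x}$$
shows that $W=\operatorname{od}f_\tau(A)$ is a positive multiple of $\tilde J^D(t)$. Moreover,
$$f_\tau(A)-f_\tau(J')=(1+\tau)(I+\tau A)^{-1}(A-J')(I+\tau J')^{-1}.$$
Since $\tau\|A-J'\|\le1/2$, both inverses have norm at most 2. Removing the diagonal at most doubles a norm. ∎

The matrices $W$ and $\tilde J^D(t)$ generate the same dynamics, so we work with $W$.

## Construction of the archetypes

Let $d$ be the power of two in $[\gamma^{-12},2\gamma^{-12})$, and set
$$k=\lceil\gamma^{-1}\rceil,\qquad L=\lceil\gamma^{-50}\rceil,\qquad\rho=\gamma^{13}.$$
We first build the gadget. It is a nearly orthogonal sign matrix in which exactly one entry is opposed by its Hebbian field.

**Lemma 2.** *There is a sign matrix $H$, with rows $j=0,\dots,d-2$ and columns $\nu\in\mathbb F_2^{\log_2d}$, whose rows sum to zero and for which $E_0=HH^T/d-I$ satisfies $\|E_0\|\le C\gamma^5$ and*
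$$H_{00}=-1,\qquad(E_0H)_{00}\ge3k,\qquad H_{j\nu}(E_0H)_{j\nu}\ge-C\gamma^4\ \text{ for }(j,\nu)\ne(0,0).$$

*Proof.* Let the rows of $F$ be the non-trivial characters of $\mathbb F_2^{\log_2d}$, with row 0 negated. Then $FF^T=dI$ and $F^TF=dI-\mathbf 1\mathbf 1^T$.

For $j\ge1$, the pair $(F_{j\nu},F_{0\nu})$ takes each of its four values on $d/4$ columns. Independently for each such $j$, flip row $j$ at $k$ uniformly chosen columns of type $(+,-)$ and at $k$ of type $(-,+)$. Call the result $H=F+\Delta$. Then $\Delta\mathbf 1=0$, row 0 of $\Delta$ vanishes, $H_{j\nu}\Delta_{j\nu}\ge0$, and
$$\mathbb E\Delta_{j\cdot}=\frac{4k}d(F_{0\cdot}-F_{j\cdot}).$$

Each row has at most $2k$ flips. By Chernoff's bound, a given column has more than $24k$ flips with probability at most $2^{-24k}$. If no column does, then $\|\Delta\|\le2\sqrt{2k\cdot24k}$. Hence $\|E_0\|\le Ck/\sqrt d\le C\gamma^5$. Expanding and using $\Delta\mathbf 1=0$ gives
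$$E_0H=\Delta+\tfrac1dF\Delta^TF+O(k^2/\sqrt d)$$
in operator norm, and the error is $O(\gamma^4)$.

The $(j,\nu)$ entry of the middle term is $d^{-1}\sum_{j'\ge1}(F_{j\cdot}\cdot\Delta_{j'\cdot})F_{j'\nu}$. Its mean is
$$\frac{4k}d\sum_{j'\ge1}(\delta_{j0}-\delta_{jj'})F_{j'\nu}=4k\,\delta_{j0}\delta_{\nu0}+O(k/d).$$
The summands are independent and bounded by $4k/d$, so a deviation larger than $\gamma^4$ has probability at most $2e^{-c/\gamma^2}$. A union bound over entries and columns leaves an outcome with all the required properties. ∎

*Blocks and components.* Round the numbers $\lambda_jN/K$ up or down to integers $b_j$ with sum $N$. They lie in $[c/\alpha,C/\alpha]$. Partition the neurons into $K$ blocks of these sizes. The $K_b$ blocks of size $b$ form the *component* $b$, which has $N_b=bK_b$ neurons. Put $\ell_b=bK/N$.

A component is *large* if $K_b\ge\gamma^9K$. The small components contain at most $C\gamma^9N/\alpha\le\gamma^8N$ neurons in total. Divide each large component into:

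- $G=\lfloor\gamma^8K_b/d\rfloor$ gadgets, each made of $d-1$ blocks labelled $0,\dots,d-2$;
- $L$ cells $x=0,\dots,L-1$, each made of the same number $w$ of blocks;
- fewer than $L$ spare blocks.

For large $N$,
$$w\ge\gamma^{60}N,\qquad G/w\ge c\gamma^{-30}.\tag{3}$$

*A preliminary matrix $\Xi_0$.* All neurons of a block receive the same row. Identify the archetype labels with $\mathbb F_2^{\log_2K}$. Its character group contains $K/d$ subspaces of size $d$ that meet pairwise only in zero. To see this, write the group as $U\times\mathbb F_{K/d}$, with $U$ an additive subgroup of the field of size $d$, and take the standard partial spread $\{(x,ax):x\in U\}$, $a\in\mathbb F_{K/d}$.

Give each gadget its own subspace. The characters in that subspace factor through a surjective linear map $\Lambda$ onto $\mathbb F_2^{\log_2d}$. Block $j$ of the gadget receives the row $\mu\mapsto H_{j,\Lambda\mu+\nu_0}$, where $\nu_0$ is uniform and independent across gadgets. Since the rows of $H$ sum to zero, these rows lie in the span of the non-trivial characters of the subspace. All other blocks receive the unused characters, one each, multiplied by independent uniform signs.

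Rows of distinct blocks are then orthogonal unless the blocks belong to the same gadget. Hence $J_0=\Xi_0\Xi_0^T/N$ is a direct sum over components. On component $b$ it equals $\ell_b(P_0+E)$. Here $P_0$ averages over each block, while $E$ applies $E_0$ to the block means of each gadget and vanishes elsewhere.

For each fixed $\mu$, the column $\xi^\mu_0$ has a simple law. It carries an independent uniform column $H_{\cdot\nu}$ on each gadget, and an independent uniform sign $\zeta$ on each other block.

*The target matrix.* Fix a large component, and number the neurons of each block from $0$ to $b-1$. We use the following sets.

- For $x\le y\le x+b-1$, the *group* $(x,y)$ consists of the $w$ neurons of cell $x$ with number $y-x$.
- *Layer* $y$ is the union of the groups $(x,y)$. The layers $b-1\le y<L$ have $b$ groups each and are called *complete*.
- The *seed* is the union of the layers $y\le b-2$. It has $b(b-1)/2$ groups.
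- *Role* $j$ is the union of the blocks labelled $j$ in all gadgets.

Let $\mathcal U$ be the span of the indicators of groups and roles, and let $\Pi$ be the orthogonal projector onto $\mathcal U$. It commutes with $P_0$ and $E$.

Denote by $c_x$, $e_y$, $e_*$ and $u$ the normalized indicators of cell $x$, of layer $y$, of the seed without layer 0, and of role 0. Put $v_\pm=(e_*\pm e_0)/\sqrt2$ and
$$P=P_0-\sum_{x=0}^{L-1}c_xc_x^T+\sum_{y=0}^{L-1}e_ye_y^T,\qquad X=uv_+^T+v_+u^T.$$
Let $B$ be the adjacency operator of the path of orthonormal vectors $v_-,e_{b-1},e_b,\dots,e_{L-1}$, extended by zero on their orthogonal complement.

A block-constant vector with zero sum on each cell has zero sum on each group. Thus $P$ is a projector of rank $K_b$, and it commutes with $\Pi$. Define
$$Z=E(I-\Pi)+\gamma X+\gamma B .$$
The three terms act on mutually orthogonal subspaces of the range of $P$, so $\|Z\|\le2\gamma$. The target $J^*$ is the direct sum of the matrices $\ell_b(P+Z)$ on large components and $\ell_bP_0$ on small ones. We set $\Pi=0$ on small components.

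**Lemma 3.** *There is a random sign matrix $\Xi$ such that, w.h.p., $\|\Xi\Xi^T/N-J^*\|=o(1)$ and*
$$\max_\mu\big(\|\xi^\mu-\xi_0^\mu\|+\|\Pi\xi^\mu\|\big)=o(\sqrt N).$$

*Proof.* In a large component, $P_0+E$ and $P+Z$ agree on $\mathcal U^\perp$. On $\mathcal U$, both are positive semidefinite of rank $L+d-1$, with non-zero eigenvalues in $[1/2,2]$. So there is a matrix $S$ with $\|S\|\le2$ and $SJ_0S^T=J^*$, which preserves each space $\mathcal U$ and is the identity on the orthogonal complement of their sum.

By (3) and Hoeffding's inequality, w.h.p. $\|\Pi\xi_0^\mu\|_\infty\le N^{-1/3}$ for all $\mu$. The vector $(S-I)\xi_0^\mu=(S-I)\Pi\xi^\mu_0$ is constant on groups and roles, each of size at least $\gamma^{60}N$, and vanishes elsewhere. Therefore, for large $N$,
$$\|(S-I)\xi_0^\mu\|_\infty\le3\gamma^{-30}N^{-1/3}\le\epsilon:=N^{-1/4}.$$

On this event, draw the entries of $\Xi$ independently with mean $S\Xi_0/(1+\epsilon)$. Off it, put $\Xi=\Xi_0$. Each entry differs from that of $\Xi_0$ with probability at most $\epsilon$, so w.h.p. each column changes in at most $2\epsilon N$ places. By (F3), $\|\Xi-S\Xi_0/(1+\epsilon)\|=o(\sqrt N)$ w.h.p. Both claims follow. ∎

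The $K$ non-zero eigenvalues of $J^*$ have the form $\ell_{b_j}(1+z_j)$ with $|z_j|\le2\gamma$. Also $|\ell_{b_j}-\lambda_j|\le K/N$, with $\ell_{b_j}=\lambda_j$ in the integer case. Sorting does not increase the maximal distance between two lists. Weyl's inequality and Lemma 3 therefore prove part (i) of the main result.

## The neural dynamics on the constructed dataset

*Effect of the regularizer.* For a large component, put
$$\theta=\frac1{1+\tau\ell_b}\in[c\alpha,1],\qquad g(z)=\frac z{1+(1-\theta)z}.$$
Then $f_\tau(\ell_b(1+z))=f_\tau(\ell_b)(1+\theta g(z))$, and $f_\tau(\ell_b)\in[c,C]$. Thus $W^*=\operatorname{od}f_\tau(J^*)$ acts on the component as $f_\tau(\ell_b)W_b$, where
$$W_b=\operatorname{od}\big[P+\theta g(E)(I-\Pi)+\theta g(\gamma X)+\theta g(\gamma B)\big].\tag{4}$$
Since $\Pi_{ii}=o(1)$, the diagonal removed in (4) is $1/b+o(1)$ outside the gadgets and $1/b+O(\gamma^5)$ on them. Lemmas 1 and 3 give, w.h.p. and for all $t$,
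$$\|W-W^*\|\le\gamma^{69}.\tag{5}$$

*The ideal trajectory.* Fix $\mu$ and let $T=2L-2\max_jb_j\le\gamma^{-51}$. In a large component, define the sets of *active* groups by $\mathcal A_1=\emptyset$ and
$$\mathcal A_n=\{(x,y):\ y\le b-2\ \text{ or }\ x+y\le n+b-4\},\qquad2\le n\le T.$$
Thus $\mathcal A_2$ is the seed. Since $2y\le x+y+b-1$, every active group has $y\le L-3$.

For $1\le n\le T$, let $\hat\sigma^{(n)}$ equal $\xi^\mu_0$ with two changes. It is $+1$ on the active groups, and it is $+1$ on block 0 of every gadget with $\nu=0$.

A *unit* is a gadget or a block of a cell. The gadgets of a component form one *family* of units, and each cell forms another. The next lemma shows that the ideal trajectory tolerates arbitrary behaviour in a small fraction of the units.

**Lemma 4.** *W.h.p. the following hold for all large components and all $\theta\in[c\alpha,1]$.*

*(a) For $\sigma_i=\xi^\mu_{0,i}\phi_i$, one has $\hat\sigma^{(1)}_i(W_b\sigma)_i\ge\gamma^2$ on all units except at most a fraction $\rho/2$ of each family.*

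*(b) Let $1\le n<T$, and let $\sigma$ be any state that agrees with $\hat\sigma^{(n)}$ on all units except at most a fraction $\rho$ of each family. Then $\hat\sigma^{(n+1)}_i(W_b\sigma)_i\ge\gamma^2$ on every unit where they agree.*

*Proof.* Write $h=W_b\sigma$. By the law of large numbers, we may assume that all group and role means of $\xi_0^\mu$ and of the state in (a) are $o(1)$. We may also assume that a fraction $1/d+o(1)$ of the gadgets have $\nu=0$.

*Fields in a gadget.* Let $\bar\sigma\in[-1,1]^{d-1}$ list the block means of a gadget, and let $\pi$ list the role means. On its block $j$, the second term of (4) contributes $\theta[g(E_0)(\bar\sigma-\pi)]_j$. We have
$$\|(g(E_0)-E_0)\bar\sigma\|\le C\gamma^{10}\sqrt d\le C\gamma^4.$$
For the third term, $X^3=X$ gives, with $\kappa=(1-\theta)\gamma$,
$$g(\gamma X)=\frac\gamma{1-\kappa^2}\big(X-\kappa uu^T-\kappa v_+v_+^T\big).\tag{6}$$
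By (3) the seed is smaller than role 0, so (6) contributes $O(\gamma)$ on the gadgets. Consequently, whenever $\|\pi\|\le1$,
$$h_i=\bar\sigma_j+\theta(E_0\bar\sigma)_j+O(\alpha)\qquad\text{for $i$ in block $j$}.\tag{7}$$

*The first step.* In (a), a gadget has $\bar\sigma=qH_{\cdot\nu}+\omega$ with $\omega$ centred. Call the gadget good if all entries of $\omega$ and $E_0\omega$ are at most $q/4$ in absolute value. Call a block of a cell good if its mean is within $q/4$ of $q\zeta$.

Each condition concerns a linear form in $\phi$ whose squared coefficients sum to at most $1/b$. So a unit is bad with probability at most $4de^{-q^2b/32}$. This is at most $\rho/4$ when $\gamma\ge e^{-c_0/\alpha}$ and $c_0$ is small. For $q=1$ no unit is bad, and the lower bound on $\gamma$ is used nowhere else. By independence, w.h.p. at most a fraction $\rho/2$ of each family is bad.

On a good block of a cell, $h_i$ is the block mean up to $O(\alpha)$, so $\zeta h_i\ge q/4$. On a good gadget, (7) and Lemma 2 give $H_{j\nu}h_i\ge q/4$ for $(j,\nu)\ne(0,0)$. For $(j,\nu)=(0,0)$ they give $h_i\ge3\theta qk-2\ge1$, because $\theta k\ge c\alpha^{-3}$. This proves (a).

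*Gadgets at later times.* In (b), $\|\pi\|\le2/d+3\rho\sqrt d\le1$. On an agreeing gadget, $\bar\sigma$ differs from $H_{\cdot\nu}$ in at most one entry, which changes $E_0\bar\sigma$ by $O(\gamma^5)$. So (7) and Lemma 2 give $\hat\sigma^{(n+1)}_ih_i\ge1/2$. We also record that
$$\pi_0\ge2/d-3\rho\ge1/d .$$

*The seed.* The last bound gives $u\cdot\sigma\ge\sqrt{bG}/d$. On the seed, $v_{+,i}\ge1/(b\sqrt w)$, and $|v_+\cdot\sigma|\le b\sqrt w$. By (3) and (6), the third term of (4) contributes at least
$$\theta\gamma\Big(\frac1d\sqrt{\frac G{bw}}-1\Big)\ge c\alpha^{3/2}\gamma^{-2}\ge6$$
to the field of each seed neuron.

The absolute row sums of $B$ are at most $\sqrt b+1\le b$. A Neumann series therefore gives
$$\|g(\gamma B)\sigma\|_\infty\le2\gamma b,\qquad\|g(\gamma B)\sigma-\gamma B\sigma\|_\infty\le2\gamma^2b^2.\tag{8}$$
Since $|(P\sigma)_i|\le3$, all other contributions total at most 5 in absolute value. Hence $h_i\ge1$ on the seed.

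*The front.* Let $i$ lie in a group $(x,y)$ outside the seed, and in an agreeing block of sign $\zeta$. Let $p$ and $p'$ count the groups of $\mathcal A_n$, other than $(x,y)$, in cell $x$ and in layer $y$. The mean of $\sigma$ is $1+O(\rho)$ on an active group and $O(\rho)$ on an inactive one.

For $y<L$, the entry $(P\sigma)_i$ is the block mean minus the cell mean plus the layer mean. The group $(x,y)$ cancels between the last two. For $y\ge L$ there is no layer term, but then $p'=0$ and $(x,y)$ is inactive. In both cases, the other neurons of the block sum to $p+\zeta(b-1-p)$. Thus
$$h_i=\frac{p'+\zeta(b-1-p)}b+\theta\big(g(\gamma B)\sigma\big)_i+O(\rho).\tag{9}$$

Call *predecessors* of $(x,y)$ the groups of its cell or layer with a smaller coordinate sum. There are $y-x$ in the cell and $b-1-(y-x)$ in the layer, so $b-1$ in all.

Suppose first that $(x,y)\notin\mathcal A_{n+1}$. We claim that $p+p'\le b-2$. This is clear for $n=1$. For $n\ge2$ we have $x+y\ge n+b-2$, so in its cell and layer only predecessors can be active. Consider the predecessor $(x-1,y)$ if $y-x<b-1$, and $(x,y-1)$ otherwise. In the second case $x\ge1$, so $y\ge b$. In both cases this predecessor lies outside the seed and has coordinate sum at least $n+b-3$. It is therefore inactive, which proves the claim. Now (8) and (9) give
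$$\zeta h_i\ge1/b-2\gamma b-C\rho\ge\gamma^2 .$$

Suppose next that $(x,y)\in\mathcal A_{n+1}$, which forces $n\ge2$. All its predecessors belong to $\mathcal A_n$, so the first term of (9) is non-negative for both signs $\zeta$. It remains to bound the second term from below.

- If $y\ge b$, then $(B\sigma)_i$ is the sum of the means of layers $y-1$ and $y+1$. The group $(y-b,y-1)$ belongs to $\mathcal A_n$, so $(B\sigma)_i\ge1/b-C\rho$.
- If $y=b-1$, the first of these means is replaced by $v_-\cdot\sigma/\sqrt{bw}$. The seed is active, so $v_-\cdot\sigma\ge b\sqrt w/4$ and the same bound holds.

Using (8), (9) and $\gamma\le\alpha^4$, we conclude that
$$h_i\ge\theta\gamma\big(1/b-C\rho-2\gamma b^2\big)-C\rho\ge c\alpha^2\gamma-C\rho\ge\gamma^2 .\qquad∎$$

**Proof of part (ii) of the main result.** We work on the events of Lemmas 1, 3 and 4, none of which depends on $t$.

*The true dynamics follows the front.* Call a unit *spoiled* at time $n$ if $\sigma^{(n)}$ and $\hat\sigma^{(n)}$ differ on it. The margins of Lemma 4 are at least $c\gamma^2$ for $W^*$. By (5), replacing $W^*$ by $W$ can overturn them on at most $C\gamma^{134}N$ neurons per step. The same bound holds at the first step, because $\sigma^{(0)}$ is within $o(\sqrt N)$ of the state in Lemma 4(a).

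Each such neuron spoils at most one further unit. Over $T$ steps this adds at most $C\gamma^{84}N$ units, which is less than $\rho w/2$ by (3). By induction, at most a fraction $\rho$ of each family is spoiled at every time $1\le n\le T$.

Let $z\in\{0,1\}^N$ indicate the complete layers of all large components. At time $T$, all but $O(1/\alpha)$ cells of each large component are entirely active. The remaining cells, incomplete layers, gadgets, spare blocks, spoiled units and small components contain $O(\gamma^8N)$ neurons. Therefore
$$\|\sigma^{(T)}-z\|\le C\gamma^4\sqrt N .\tag{10}$$

*The archetype never returns.* On a large component, $W_b$ is within $C\gamma^5$ of
$$V=P-I/b+\theta g(\gamma X+\gamma B).$$
Put $\beta=\theta g(2\gamma)\ge c\alpha\gamma$ and $a_b=1-1/b+\beta$. The matrix $V$ commutes with $\Pi$. Its norm is at most $a_b$ on $\mathcal U$ and at most $a_b-\beta$ on $\mathcal U^\perp$. Hence any two states of the component satisfy
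$$\sigma'\cdot V\sigma\le a_bN_b-\tfrac\beta2\|(I-\Pi)\sigma\|^2 .$$
Let $\mathcal E=\sum_{b\text{ large}}f_\tau(\ell_b)a_bN_b$. Summing over components and maximizing over $\sigma'$ gives, for every state $\sigma$,
$$\|W\sigma\|_1\le\mathcal E-c\alpha\gamma\|(I-\Pi)\sigma\|^2+C\gamma^4N .\tag{11}$$

The restriction $z_b$ of $z$ to a large component satisfies $Pz_b=z_b$, $Xz_b=0$ and
$$(B-2I)z_b=\sqrt{bw}\,(v_--e_{b-1}-e_{L-1}).$$
As $g$ is Lipschitz on $[-2\gamma,2\gamma]$, this implies $\|(V-a_bI)z_b\|\le C\sqrt{N_b/L}$. Also $\|z_b\|^2=N_b(1-O(\gamma^8))$. Together with (5) and (10), these bounds give
$$\|W\sigma^{(T)}\|_1\ge z\cdot W\sigma^{(T)}\ge\mathcal E-C\gamma^4N .$$

By (2), this lower bound persists for all $n\ge T$. Then (11) yields $\|(I-\Pi)\sigma^{(n)}\|^2\le C\gamma^3N/\alpha$. By Lemma 3,
$$|m_n|\le\frac{\|\Pi\xi^\mu\|+\|(I-\Pi)\sigma^{(n)}\|}{\sqrt N}\le o(1)+C\gamma\sqrt{\gamma/\alpha}\le\gamma .\qquad∎$$

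## Retrieval guarantees for arbitrary archetypes

**Proof of Theorem 1.** We may assume that $\delta$ is below a small constant, since otherwise (a) and (b) are trivial. Let $Q$ be the orthogonal projector onto the span of the archetypes, and write $\xi=\xi^\mu$.

We have $\|J-Q\|\le\gamma$. Since $f_\tau(\lambda)$ lies between $\lambda$ and 1, also $\|f_\tau(J)-J\|\le\gamma$. As $J_{ii}=K/N$, Lemma 1 gives, in operator norm and for all $t$,
$$W=J-\alpha I+O(\delta)=Q-\alpha I+O(\delta).\tag{12}$$

*The first step.* Put $\omega=\sigma^{(0)}-q\xi$, and let $\Phi(\omega)$ be the Euclidean distance from $J\omega$ to the cube $[-q/4,q/4]^N$. Each row of $J$ has squared norm $(J^2)_{ii}\le(1+\gamma)J_{ii}\le2\alpha$. Integrating Hoeffding's bound gives $\mathbb E\Phi^2\le Ne^{-q^2/(64\alpha)}$.

The function $\Phi$ is convex and 2-Lipschitz. Taking $c_0\le q^2/128$, we get $\Phi\le2\delta\sqrt N$ w.h.p. from (F4). By (12), $W\sigma^{(0)}$ is within $C\delta\sqrt N$ of $q\xi+J\omega-\alpha\sigma^{(0)}$. It is therefore within $C\delta\sqrt N$ of a vector $h$ with $\xi_ih_i\ge q/2$ for all $i$. Hence
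$$\|\sigma^{(1)}-\xi\|\le C\delta\sqrt N .\tag{13}$$

*Bounded speed.* By (2), (12) and (13), for every $n\ge1$,
$$\sigma^{(n+1)}\cdot W\sigma^{(n)}\ge\|W\sigma^{(1)}\|_1\ge\xi\cdot W\sigma^{(1)}\ge(1-\alpha-C\delta)N .$$
Put $\psi_\pm=(\sigma^{(n+1)}\pm\sigma^{(n)})/2$, so that $\|\psi_+\|^2+\|\psi_-\|^2=N$. By (12), the left side equals
$$\psi_+\cdot W\psi_+-\psi_-\cdot W\psi_-\le(1-\alpha)N-(1-2\alpha)\|\psi_-\|^2+C\delta N .$$
Since $\|\psi_-\|^2$ counts the neurons that flip, at most $C\delta N$ neurons flip at each step. With (13), this proves (a).

*Contraction.* Let $D_n=\|\sigma^{(n)}-\xi\|$. By (12), $W\sigma^{(n)}$ is within $\|J(\sigma^{(n)}-\xi)\|+C\delta\sqrt N$ of $\xi-\alpha\sigma^{(n)}$. The entries of the latter vector have the signs of $\xi$ and modulus at least $2/3$. The vector $\sigma^{(n)}-\xi$ has $D_n^2/4$ non-zero entries. As long as the hypothesis of (b) applies to it,
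$$D_{n+1}\le\tfrac34D_n+C\delta\sqrt N .$$
The constant here and the one in (13) do not depend on the sparsity allowed in (b). Induction therefore gives $D_n\le C_1\delta\sqrt N$ for a constant $C_1$ and all $n\ge1$, provided the constant in (b) is at least $C_1^2$. Since $1-m_n=D_n^2/(2N)$, this proves (b).

*Independent archetypes.* By (F2), $\|\Gamma-I\|\le C\sqrt\alpha$ w.h.p., so $\delta\le C\sqrt\alpha$ when $M\ge\alpha^{-3}$. Fix $\epsilon\in(0,1)$. By (F1) and a union bound, w.h.p. every submatrix of $\Xi$ with at most $\epsilon N$ rows has norm at most
$$C\big(\sqrt\alpha+\sqrt{\epsilon\log(e/\epsilon)}\big)\sqrt N .$$
For a small absolute constant $\epsilon$ and small $\alpha$, it follows that $\|J\psi\|\le\|\psi\|/4$ for all $\psi$ with at most $\epsilon N$ non-zero entries. Finally, $C\delta^2\le\epsilon$ for $\alpha\le\alpha_0$, so (b) applies. ∎
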